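# How Fast Can Teachers Be? The Optimal Small-Budget Tipping Time over All Networks in a Langevin Model of AI Sycophancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Bhattacharya and Chakrabarti model AI-induced delusion by Langevin equations on a network, and minimize a mean-field tipping time under a teaching budget $B$. We determine how far this time can be improved in the exact node equations. The undirected network, the teachers and their velocity are chosen freely at a fixed effective budget $\beta=J\langle k\rangle B$. All agents start at the delusional equilibrium, and noise is absent unless stated.

If the delusional well is the deeper one, no network brings its mean opinion to zero before time $K/\beta$, for an explicit constant $K$. Networks of large degree with one teacher attain $K/\beta+O(\beta^{-2/3})$ as $\beta\to0$. In the bistable regime, $K/\beta$ is less than half the mean-field optimum and less than the Maxwell (equal-area) time, and every nearly optimal intervention splits society into two camps. For small $\beta$, the Maxwell time can be beaten even when every agent must be rescued. A fixed-time version of the lower bound survives weak noise. The optimal time has order $\beta^{-2/3}$ for two equally deep wells, and order $\ln(1/\beta)$ if the truthful well is deeper.

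## 1 Introduction

A chatbot that agrees with its user can turn a small error into a stable false belief. Chandra *et al.* [3] showed this for Bayesian users, and Ghosh *et al.* [2] described it by a double-well potential for the user's log-odds. In [1], the latter authors placed such users on a network and added teachers, whose opinions move toward the truth at velocity $v$. They computed a saddle-node time $t_c$ for a one-dimensional mean-field equation and minimized it at fixed $B=\omega v$, where $\omega$ is the share of links leading to teachers. The reduced equation sees the network only through $J\langle k\rangle\omega$, so it cannot tell what a better network or placement would gain.

Mean-field reductions have also been used for networks with controlled nodes [4], coupled double wells [5, 6], and AI societies with stubborn members [7]. Gupta [8] finds the least cost of leaving a wrong consensus in a scalar model. The closest earlier idea to our construction is *threshold saturation*: a seeded chain of mean-field systems switches at the Maxwell point, before the saddle node is reached [9, 10, 11]. Those results concern chains of a prescribed system. We know of no earlier sharp bound over all graphs and all distributions of the forcing.

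**Contributions:** We start all agents at the delusional equilibrium $H_+$ and write $b$ for the tilt of the potential toward delusion. We answer three questions.

1. *What is the least tipping time of any network?* For a bistable drift with $b>0$ and no noise, it is asymptotic to $K/\beta$ as $\beta\to0$, where
$$K=\frac{b\,H_+}{H_++\frac12\ln(r_2/r_1)+q},\qquad aq=2\sqrt{r_1r_2}\,\sinh q,\quad q>0 .$$
Here $a,r_1,r_2$ are the drift parameters in Eq. (2). The main step is the lower bound, which uses the hyperbolic form of the drift. We also find the optimal order for bistable drifts with $b\le0$ (Theorem 1).

2. *Who is rescued?* In the same regime $b>0$, a nearly optimal intervention leaves an explicit fraction of society near $H_+$ at the tipping time (Theorem 2). Unequal exposure to teachers can also rescue everybody before the Maxwell time $b/\beta$, if $\beta$ is small (Theorem 3).

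3. *Can weak noise beat the limit?* For $b>0$, at any fixed time before $(K-\delta)/\beta$, it does so with probability exponentially small in the population size, provided the noise is small in terms of $\delta$ (Theorem 4).

## 2 Methodology

### 2.1 The Microscopic Equations and the Budget

Take a finite simple undirected graph with adjacency matrix $A$, teacher set $S_A$, and a set $S_R$ of $N$ regular nodes. Fix $J>0$. The model of [1] is
$$\dot H_i=h(H_i)+J\sum_{l\in S_R}A_{il}(H_l-H_i)+\gamma_i\big(H_A(0)-vt-H_i\big)+\sqrt{2D}\,\xi_i , \tag{1}$$
where $\gamma_i=J\sum_{j\in S_A}A_{ij}$, the $\xi_i$ are independent standard white noises, and
$$h(H)=aH-k_s\mu-\big[(r_2-r_1)+(r_2-r_1)\cosh H+(r_1+r_2)\sinh H\big],\qquad a,r_1,r_2>0. \tag{2}$$

**Standing assumptions.** The largest zero $H_+$ of $h$ is positive, and $H_i(0)=H_A(0)=H_+$. Except in Theorem 4, $D=0$. We call the drift *bistable* if it has three distinct zeros and the smallest is negative.

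A bar denotes an average over $S_R$. Let $\langle k\rangle$ be the mean degree of the regular nodes, and $\omega$ the fraction of their edge ends that lead to teachers. The effective budget is
$$\beta=J\langle k\rangle\omega v=\bar\gamma\,v .$$
The *tipping time* $T$ is the first time at which $m_R=\bar H\le0$. Let $T^*(\beta)$ be its infimum over all graphs, teacher sets and velocities with effective budget $\beta$. Constants $c,C>0$ depend only on the drift unless stated otherwise.

Put
$$\phi=\tfrac12\ln(r_2/r_1),\qquad r=2\sqrt{r_1r_2},\qquad u=H+\phi,\qquad p=H_++\phi .$$
Tipping means $\bar u\le\phi$. From now on we regard $h$ as a function of $u$:
$$h(u)=b+g(u),\qquad g(u)=au-r\sinh u,\qquad b=r_1-r_2-k_s\mu-a\phi . \tag{3}$$
Let $q\ge0$ be the largest zero of $g$, and set
$$\alpha=-g'(q)=r\cosh q-a,\qquad W(u)=\int_u^q g,\qquad V(u)=W(u)-bu .$$
Thus $V'=-h$, and $W$ is even, nonnegative and zero only at $\pm q$. We use the following elementary facts.

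- The drift is convex on $u\le0$ and concave on $u\ge0$. On $(-\infty,-q]$ it is decreasing and at least $b$. If $b>0$, then $p>q$.
- A bistable drift has $q>0$, $\alpha>0$ and $|b|<b_c\le\alpha q$, where $b_c=\max_{u\ge0}g$. Its delusional well is the deeper one exactly when $b>0$.
- Since $h(p)=0$,
$$V(p+s)-V(p-s)=2r\sinh p\,(\sinh s-s). \tag{4}$$
The same identity holds with $(W,q)$ in place of $(V,p)$.

All systems below are cooperative. Ordered subsolutions and supersolutions therefore stay ordered [14], a fact we call *comparison*.

For $b\ge0$ define
$$K=H_+\min_{y\le\min(-q,\phi)}\frac{h(y)}{p-y}. \tag{5}$$
Suppose also that the drift is bistable. Its smallest zero is then at least $-q$, so $\phi>-q$. For $y\le-q$, convexity and $b<\alpha(p+q)$ give
$$h(y)\ge b+\alpha(-q-y)\ge \frac{b\,(p-y)}{p+q}.$$
The minimum is therefore attained at $y=-q$, and
$$K=\theta b,\qquad \theta=\frac{H_+}{p+q}<1 . \tag{6}$$

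### 2.2 Reduction to a Ground State

For arbitrary forces $f_i\ge0$ with mean $F$, define
$$E(x)=\sum_{i}\Big[V(x_i)+f_ix_i+\frac{\gamma_i}{2}(p-x_i)^2\Big]+\frac J2\sum_{i<l}A_{il}(x_i-x_l)^2 , \tag{7}$$
with sums over $S_R$. A *ground state* $u^*$ is a global minimizer of $E$. One exists because $E$ is coercive.

At a largest coordinate of $u^*$, the equation $\partial_iE=0$ shows that $u^*\le p$. Summing these equations over $i$ gives
$$\overline{h(u^*)}\le F. \tag{8}$$

A second constraint comes from the map
$$\psi(u)=\min(u+2q,\,p),\qquad \Gamma(u)=\int_u^{\psi(u)}h\qquad(u\le p).$$
It is 1-Lipschitz and fixes $p$, so applying it to every coordinate increases none of the quadratic terms in (7). It moves each coordinate up by at most $2q$. Hence
$$E(x)-E(\psi(x))\ge N\big(\overline{\Gamma(x)}-2qF\big)\qquad\text{for all }x\le p . \tag{9}$$
In particular,
$$\overline{\Gamma(u^*)}\le2qF. \tag{10}$$

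To *freeze the forces at time $t$* is to take $f_i=\gamma_ivt$, so that $F=\beta t$. On $[0,t]$, the solution of (1) is then a supersolution of $\dot x=-\nabla E(x)$. It starts above the equilibrium $u^*$, so
$$u(t)\ge u^*. \tag{11}$$

### 2.3 A Sharp Inequality for the Drift

Neither (8) nor (10) involves the graph. The next lemma identifies a combination of them that is sharp.

**Lemma 1.** *Suppose $q>0$ and $0<\kappa<\alpha$, where $\kappa=b/(p+q)$. Put $\chi=2q\kappa/(\alpha-\kappa)$ and*
$$G(u)=\chi h(u)+\Gamma(u)-(\chi+2q)\kappa\,(p-u).$$
*Then $G(u)\ge c\,\operatorname{dist}(u,\{-q,p\})^2$ for all $u\le p$.*

*Proof.* Clearly $G(p)=0$. Since $g$ is odd, $\Gamma(-q)=2qb$, so $G(-q)=0$. Since $h(p)=0$, the function $G$ is $C^1$. Note that $(\chi+2q)\kappa=\chi\alpha$. Write $z=u+q$ and $d=p-q>0$.

*The range $u\le p-2q$, that is, $z\le d$.* From $r\sinh q=aq$ and $r\cosh q=a+\alpha$ we get
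$$h'(u)+\alpha=aq\sinh z-(a+\alpha)(\cosh z-1),\qquad h(u+2q)-h(u)=-2aq(\cosh z-1).$$
Therefore
$$G'(u)=\frac{2q}{\alpha-\kappa}\Big[\kappa aq\sinh z-\alpha(a+\kappa)(\cosh z-1)\Big]. \tag{12}$$
This is negative for $z<0$. For $z>0$ it has the sign of the decreasing function
$$S(z)=\kappa aq\coth(z/2)-\alpha(a+\kappa).$$

We claim that $S(d)>0$. The equation $h(q+d)=0$ reads
$$b=aq(\cosh d-1)+\alpha\sinh d+a(\sinh d-d).$$
Use $\kappa=b/(2q+d)$, together with $(\cosh d-1)\coth(d/2)=\sinh d$ and $\sinh d\,\coth(d/2)=\cosh d+1$. This gives
$$\begin{aligned}(2q+d)S(d)&=aqb\coth(d/2)-\alpha\big[b+a(2q+d)\big]\\&=\big[a^2q^2-\alpha(a+\alpha)\big]\sinh d+a^2q(\sinh d-d)\coth(d/2).\end{aligned}$$
The last bracket equals $r(a\cosh q-r)$, which is positive because $q>0$ forces $a>r$. The claim follows. Thus $G$ decreases to $0$ at $-q$ and then increases, with $G(p-2q)>0$ and $G'(p-2q)>0$.

*The range $p-2q\le u\le p$.* Here $G'=P$, where $P=\chi(h'+\alpha)-h$. On the whole real line, $P''=r\cosh u\,(\tanh u-\chi)$ has at most one zero, and that zero is simple. So $P$ has at most three real zeros, counted with multiplicity. Moreover,
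$$P(-\infty)=-\infty,\qquad P(p-2q)>0,\qquad P(p)=\chi\big(h'(p)-h'(q)\big)<0 .$$
At least one zero lies to the left of $p-2q$. The number in $(p-2q,p)$ is odd, so it is one. Hence $G$ first increases and then decreases to $G(p)=0$.

We have shown that $G>0$ off $\{-q,p\}$. The quadratic bound follows because $G''(-q)>0$, $G'(p)<0$, and $G$ grows exponentially at $-\infty$ by (12). ∎

### 2.4 The Least Force That Moves the Mean

**Proposition 2.** *Let $b>0$. There is $s>0$, depending only on the drift, such that every ground state of every energy (7) satisfies*
$$F\ge K+s\,(\phi-\overline{u^*}). \tag{13}$$

*Proof.* Let $y$ attain the minimum in (5), and let $\ell$ be the tangent to $h$ at $y$. The derivative of $h(u)/(p-u)$ at $y$ has the sign of $\ell(p)$. Thus $\ell(p)\le0$, with equality if $y<\min(-q,\phi)$.

Suppose first that $\ell(p)=0$ or $y=\phi$. In both cases $\ell(\phi)=K$. The slope of $\ell$ is negative, since $\ell(y)\ge b>0$. Convexity gives $h\ge\ell$ on $(-\infty,0]$. Concavity extends this to $[0,p]$, since it holds at both ends. By (8), $F\ge\ell(\overline{u^*})$, which is (13).

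Otherwise $y=-q$ and $\ell(p)=b-\alpha(p+q)<0$. This forces $q>0$, because $q=0$ would give $b=r\sinh p-ap>\alpha p$. So Lemma 1 applies, and $K=\kappa(p-\phi)$. Add $\chi$ times (8) to (10) and divide by $\chi+2q$:
$$F\ge K+\kappa\,(\phi-\overline{u^*})+\frac{\overline{G(u^*)}}{\chi+2q}. \tag{14}$$
Since $G\ge0$, this proves (13). ∎

### 2.5 From Weighted Blocks to Simple Graphs

A *block system* has finitely many masses $\rho_j>0$ summing to $1$, symmetric weights $w_{jk}\ge0$, and constant forces $f_j\ge0$ with mean $F=\sum\rho_jf_j>0$. It evolves by
$$\dot X_j=h(X_j)+\rho_j^{-1}\sum_kw_{jk}(X_k-X_j)-f_j,\qquad X_j(0)=p. \tag{15}$$

**Lemma 3.** *Fix a block system and $J,\beta,\tau,\zeta>0$. There is a connected simple graph with one teacher and effective budget $\beta$, whose regular nodes form groups $Q_j$ with $\big||Q_j|/N-\rho_j\big|\le\zeta$, such that*
$$u_i(F/\beta+\tau)\le X_j(\tau)+\zeta\qquad(i\in Q_j).$$

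*Proof.* Put $s_j=\beta f_j/F$, and let $Y$ solve (15) with $s_jt$ in place of $f_j$. Then $Y\le p$, and $s_jt\ge f_j$ for $t\ge F/\beta$. By comparison, $Y(F/\beta+\tau)\le X(\tau)$. It remains to approximate $Y$ on $[0,F/\beta+\tau]$. Constants in this proof may depend on everything except a large integer $n$.

Let $Q_j$ be a clique of size $n_j=\lceil\rho_jn\rceil$. Join $Q_j$ to $Q_k$ by $\lceil w_{jk}n/J\rceil+1$ edges, spread so that each node meets $O(1)$ of them. Join the teacher to $\lceil\rho_js_j\sqrt n/J\rceil$ nodes of $Q_j$. Choose $v$ to make the effective budget exactly $\beta$. Then $v=\sqrt n+O(1)$.

For $i\in Q_j$, let $e_i(t)$ be the total force on $i$ along edges leaving $Q_j$, including any teacher edge, when each regular node has its block value $Y_k(t)$. Both $e_i$ and $\dot e_i$ are $O(\sqrt n)$. The average of $e_i$ over $Q_j$ is
$$\hat e_j=\dot Y_j-h(Y_j)+O(n^{-1/2}).$$

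Set $x_i=Y_j+e_i/(Jn_j)$, so that $x_i=Y_j+O(n^{-1/2})$. In the state $x$, the clique exerts on $i$ exactly the force $\hat e_j-e_i$. The other edges exert $e_i+O(n^{-1/2})$. Hence $x$ satisfies the node equations and the initial condition up to $O(n^{-1/2})$.

Since $h'\le a$, the functions $x\pm Cn^{-1/2}e^{(a+1)t}$ are a supersolution and a subsolution for large $C$. So $u_i=Y_j+O(n^{-1/2})$, and it suffices to take $n$ large. ∎

Many copies of this graph can share the one teacher without changing $\beta$ or the trajectories. The teacher can therefore be taken to be the largest hub, as in [1].

### 2.6 Optimization Under the Budget: A Seeded Chain

We use a seeded chain, as in [9, 10], and a moving-front comparison in the style of Fife and McLeod [12].

Let $q>0$, and define $U$ by $U'=\sqrt{2W(U)}$ and $U(0)=0$. Then $U''+g(U)=0$, all derivatives of $U$ are bounded, and $U$ increases from $-q$ to $q$ with exponential tails. Put $\Lambda=\max U'$.

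Given $R>0$ and $\delta>0$ with $b+\delta\ge0$, let $\sigma=\delta/(3\Lambda)$ and choose $\nu\in[0,\sigma]$. The *chain* has blocks $j=0,\dots,L$, with
$$\epsilon=R/L,\qquad \rho_j\propto e^{\nu\epsilon j},\qquad w_{j,j+1}=\rho_j/\epsilon^2 .$$
Every block receives a bulk force $f\ge b+\delta$. Block $0$ receives an additional seed force $\Lambda/\epsilon$. Per unit mass of the chain, the seed costs
$$\frac{\Lambda}{\epsilon\sum_je^{\nu\epsilon j}}\le\frac{\Lambda}{\int_0^Re^{\nu x}\,dx}. \tag{16}$$

**Lemma 4.** *Let $L$ be sufficiently large. If all blocks of the chain are at most $U(R)$ at some time, then all are at most $U(-R)$ a time $3R/\sigma$ later.*

*Proof.* Restart the clock and put $Y_j=U(R+\epsilon j-\sigma t)$. Then $Y_j(0)\ge U(R)$ and $\dot Y_j\ge-\delta/3$. At an interior block the coupling is
$$\epsilon^{-2}\big[(Y_{j+1}-Y_j)+e^{-\nu\epsilon}(Y_{j-1}-Y_j)\big]=U''+\nu U'+O(\epsilon).$$
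The right side of (15) is thus at most $-\delta+\nu\Lambda+O(\epsilon)\le-\delta/3$.

At $j=L$ a positive term is missing, which only lowers the right side. At $j=0$ the missing term is at least $-\Lambda/\epsilon$, and the seed compensates for it. So $Y$ is a supersolution. Finally, $Y_j(3R/\sigma)\le U(-R)$ for all $j$. ∎

**Proposition 5.** *Let $\beta$ be sufficiently small. If $b>0$, or if $b=0$ and the drift is bistable, then $T^*(\beta)\le K/\beta+C\beta^{-2/3}$. If $b<0$ and the drift is bistable, then $T^*(\beta)\le C\ln(1/\beta)$.*

*Proof.* Let $b\ge0$, let $y$ attain (5), and put $\delta=\beta^{1/3}$. Suppose first that $q>0$. Give mass $H_+/(p-y)\le1$ to a chain with $\nu=0$, $R=1/\delta$ and $f=h(y)+\delta$. Any remaining mass forms an unforced, uncoupled block, which stays at $p$. By (16), $F\le K+C\delta$.

The chain descends in three stages.

1. On $[U(R),p]$ we have $h-f\le g-\delta\le-\delta/2$, because $q-U(R)$ is exponentially small in $1/\delta$. Comparison with a profile constant in $j$ brings all blocks down to $U(R)$ within time $C/\delta$.
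2. Lemma 4 brings them down to $U(-R)$ within time $C/\delta^2$.
3. On $[y,U(-R)]$ we have $h\le h(y)$. So $h-f\le-\delta/2$ there and slightly below $y$. A constant profile brings all blocks strictly below $y$ within time $C/\delta$.

If $q=0$, then $h$ is decreasing. We replace the chain by one block with force $f$, which passes $y$ within time $C/\delta$.

In both cases the mean is now strictly below $p-H_+=\phi$. Lemma 3 gives
$$T^*\le\frac{K+C\delta}{\beta}+\frac C{\delta^{2}}\le\frac K\beta+C\beta^{-2/3}.$$

Now let $b<0$, so that $p<q$. Put all the mass in a chain with
$$\delta=-b,\qquad f=0,\qquad \nu=\sigma,\qquad R=\sigma^{-1}\ln(1/\beta).$$
By (16), $F\le C\beta$. For small $\beta$ we have $p\le U(R)$, so Lemma 4 makes all blocks negative within time $C\ln(1/\beta)$. The drift is negative on $(u_-,0]$, where $u_-<\phi$ is its smallest zero. A constant profile therefore brings all blocks below $\phi$ in a further bounded time. Apply Lemma 3. ∎

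## 3 Results

The standing assumptions of Section 2.1 remain in force.

**Theorem 1 (optimal tipping time).** *For every $J>0$ and all sufficiently small $\beta$:*

*(a) If $b>0$, then $K/\beta\le T^*(\beta)\le K/\beta+C\beta^{-2/3}$. The lower bound holds for every $\beta>0$.*

*(b) If $b=0$ and the drift is bistable, then $c\beta^{-2/3}\le T^*(\beta)\le C\beta^{-2/3}$.*

*(c) If $b<0$ and the drift is bistable, then $c\ln(1/\beta)\le T^*(\beta)\le C\ln(1/\beta)$.*

*Proof.* The upper bounds are Proposition 5. For the lower bounds, take any network with $T<\infty$ and freeze the forces at $T$, so that $F=\beta T$.

(a) By (11), $\overline{u^*}\le\phi$. Proposition 2 gives $\beta T\ge K$.

(b) We use a dissipation argument of the kind used by Bronsard and Kohn [13]. Here $p=q$. We have $\Gamma=W$ on $[-q,q]$, and $\Gamma(-q-s)=2aq(\sinh s-s)$ for $s\ge0$. In particular, $\Gamma\ge0$.

Let $x$ solve $\dot x=-\nabla E(x)$ with $x(0)=\psi(u^*)$. By comparison, $x\le u\le p$ on $[0,T]$. By (9),
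$$E(x(t))\le E(x(0))\le\min E+2qNF.$$
The energy identity and a second use of (9) give
$$\int_0^T\overline{\dot x^2}\,dt\le2qF,\qquad \overline{\Gamma(x(t))}\le4qF .$$

Define $\Theta(u)=\int_{\max(u,-q)}^q\sqrt W$. Since $W''(q)>0$ and $\sinh s-s\ge s^3/6$, for $u\le q$ we have
$$|\Theta'|\le\sqrt\Gamma,\qquad\Theta(\psi(u))\le C\,\Gamma(u)^{1/3},\qquad q-u\le C\,\Theta(u)^{1/2}+C\,\Gamma(u)^{1/3}.$$
The Cauchy–Schwarz and Jensen inequalities, together with (10), give $\overline{\Theta(x(T))}\le C(F\sqrt T+F^{1/3})$. Hence
$$H_+\le q-\overline{x(T)}\le C\big(F\sqrt T+F^{1/3}\big)^{1/2}+CF^{1/3}.$$
So $F\ge c$ or $F\sqrt T\ge c$. For $\beta\le1$, either inequality gives $T\ge c\beta^{-2/3}$.

(c) By comparison $u\le p$, and on this range $-h(u)\le a(p-u)$. Averaging (1) gives
$$\frac{d}{dt}(p-\bar u)\le a(p-\bar u)+\beta t.$$
Thus $H_+\le\beta e^{aT}/a^2$. ∎

**Comparison with the mean-field optimum.** For a bistable drift, Eq. (20) of [1] has infimum $t_c=(b+b_c)/\beta$, approached as $\omega\to0$. When $b>0$, Theorem 1 and (6) give
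$$\lim_{\beta\to0}\frac{t_c}{T^*(\beta)}=\frac1\theta\Big(1+\frac{b_c}{b}\Big)>2 .$$
This factor is unbounded as $b\downarrow0$.

For example, take $(r_1,r_2,k_s,\mu)=(0.8,0.4,1,0.5)$ from [1], and raise $a$ to $2.5$ so that the drift is bistable. Then $q\approx2.349$, $p\approx2.538$ and $\theta\approx0.59$.

| Threshold | $\beta\times$ time |
|---|---|
| Saddle node [1] | $b+b_c\approx2.11$ |
| Maxwell point | $b\approx0.77$ |
| Optimum over all networks | $K\approx0.45$ |

The lower bound in (a) also covers any other initial teacher opinion. Taking $f_i=\gamma_i(H_+-H_A(0)+vT)_+$ in the same proof gives
$$T\ge \frac K\beta+\frac{H_A(0)-H_+}{v}.$$

**Theorem 2 (speed forces polarization).** *Let the drift be bistable with $b>0$. Suppose a network has $T\le(K+\delta)/\beta$, where $0<\delta\le1$. Then*
$$\frac1N\sum_i\operatorname{dist}\big(u_i(T),\{-q,p\}\big)\le C\sqrt\delta .$$
*The fraction of regular nodes closer to the initial delusion $p$ than to $-q$ is $1-\theta+O(\sqrt\delta)$.*

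*Proof.* Freeze the forces at $T$. Bistability gives $b<\alpha(p+q)$, so (14) applies. Its last two terms are nonnegative, and hence each is at most $\delta$.

By Lemma 1, the mean distance of $u^*$ from $\{-q,p\}$ is at most $C\sqrt\delta$. By (11),
$$\overline{|u(T)-u^*|}=\phi-\overline{u^*}\le\delta/\kappa.$$
This proves the first claim. The second follows from $\overline{u(T)}=\phi=(1-\theta)p-\theta q$. ∎

In the example, about 41% of society is still near its initial delusion at the tipping time.

The formula $K=\theta b$ might suggest that each rescued node costs at least the Maxwell force $b$. This is false, so Theorem 1(a) cannot be obtained by such a count.

**Theorem 3 (unanimous rescue before the Maxwell time).** *Let the drift be bistable with $b>0$. There is $b'<b$ such that, for all sufficiently small $\beta$, some network with effective budget $\beta$ has $H_i<0$ at every regular node by time $b'/\beta$.*

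*Proof. A cell with an untaught minority.* Choose $z>0$ with $-q+2z<\phi$, and put $\lambda=b/z$. A cell consists of a block $X$ of mass $1-\eta$ with force $F/(1-\eta)$, and an unforced block $Y$ of mass $\eta$. They are joined with weight $\eta\lambda$. Up to a constant, the energy of the cell is
$$\mathcal E(X,Y)=(1-\eta)W(X)+(F-b)X+\eta\Big[W(Y)+\frac\lambda2(X+z-Y)^2\Big].$$

Let $W_\lambda(x)=\min_Y\{W(Y)+\frac\lambda2(x-Y)^2\}$, a continuous even function. At $x=q+z$ the minimum is attained at some $Y>q$. Reflecting $x$ and $Y$ about $q$ and using (4) gives
$$W_\lambda(q-z)<W_\lambda(q+z).$$

Take $F=b$. Testing with $X=-q$ shows that $\min\mathcal E\le\eta W_\lambda(q-z)$. Every minimizer therefore has $W(X)=O(\eta)$ and $W_\lambda(X+z)\le W_\lambda(q-z)$. It follows that $X\to-q$ as $\eta\to0$. Also $Y\le X+2z$, because $W_\lambda(q-z)\le\lambda z^2/2$.

Fix $\eta$ so small that both coordinates of every minimizer are below $\phi$. By coercivity, this remains true for some $F\in(0,b)$, and for all points whose energy is close enough to the minimum. Fix this $F$ and a minimizer $Z^*$.

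*Reaching the minimum.* We adapt the potential argument for threshold saturation [11]. Take cells $Z_0,\dots,Z_L$ of equal mass, and couple corresponding blocks of consecutive cells. With $M=\operatorname{diag}(1-\eta,\eta)$ and $Z_{L+1}=Z_L$, choose the weights so that
$$\dot Z_j=-M^{-1}\nabla\mathcal E(Z_j)+\epsilon^{-2}(Z_{j+1}-2Z_j+Z_{j-1}),\qquad1\le j\le L.$$

All blocks stay at most $p$. An extra force on cell $0$, independent of $L$, therefore drives it below $Z^*$ and holds it there. From then on, the other cells lie below the solution that starts at $p$ with $Z_0\equiv Z^*$.

That solution decreases in time and stays above $Z^*$. Its increments $\Delta_j=Z_{j+1}-Z_j$ solve a linear cooperative system with nonnegative initial data, $\Delta_0\ge0$ and $\Delta_L=0$. So they are nonnegative. The solution thus converges to an equilibrium with $Z^*=Z_0\le\dots\le Z_L\le p$.

Take the scalar product of the $j$th equilibrium equation with $M(\Delta_j+\Delta_{j-1})$, and sum over $j>i$:
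$$-\Delta_i\cdot M\Delta_i=\epsilon^2\sum_{j=i+1}^L\nabla\mathcal E(Z_j)\cdot(\Delta_j+\Delta_{j-1}).$$
Monotonicity gives $\sum|\Delta_j|=O(1)$, so $|\Delta_i|=O(\epsilon)$ uniformly in $i$ and $L$. For $i=0$ the sum is nonpositive. By Taylor's formula it equals $2[\mathcal E(Z_L)-\mathcal E(Z^*)]+O(\epsilon)$.

Hence $\mathcal E(Z_L)\le\min\mathcal E+O(\epsilon)$. For small $\epsilon$, this places $Z_L$, and with it every cell, below $\phi$.

Now take $L$ so large that the mean force $F'$, including the extra force, is less than $b$. All blocks are below $\phi$ at some time $\tau$ independent of $\beta$. Lemma 3 completes the proof, with any $b'\in(F',b)$. ∎

**Theorem 4 (weak noise).** *Let $b>0$, $\delta>0$ and $0<D\le1/4$. On every network, at every fixed time $t$ with $\beta t\le K-\delta$,*
$$\mathbb P\big(m_R(t)\le0\big)\le\exp\Big\{-N\Big(\frac{c\,\delta^2}{D}-\ln\frac CD\Big)\Big\}.$$
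*The constants do not depend on $J$, the graph or $t$.*

*Proof.* Freeze the forces at $t$ and normalize $\min E=E(u^*)=0$. The frozen Langevin equation has invariant law $\pi\propto e^{-E/D}$.

*Comparison with equilibrium.* Replacing each $x_i$ by $p-|x_i-p|$ increases no term of (7), by (4) and $p>0$. So $\{x\le p\}$ has the largest mass among the $2^N$ orthants with vertex $(p,\dots,p)$, and $\pi(x\le p)\ge2^{-N}$.

Run the frozen process from an independent sample of $\pi$, with the same noise as (1). If it starts below $p$, it stays below $u$ up to time $t$ by pathwise comparison. Hence
$$\mathbb P(\bar u(t)\le\phi)\le2^N\pi(\bar x\le\phi). \tag{17}$$

*An energy gap.* Let $u^\circ$ be a ground state for the forces $f_i+\delta/2$. Proposition 2 gives $\overline{u^\circ}\ge\phi+\delta/(2s)$. If $\bar x\le\phi$, the minimality of $u^\circ$ gives
$$E(x)\ge E(u^\circ)+\frac{N\delta}2\big(\overline{u^\circ}-\bar x\big)\ge\frac{N\delta^2}{4s}. \tag{18}$$

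*An entropy bound.* Put $\Psi(y)=E(u^*+y)+a|y|^2/2$. Since $\nabla E(u^*)=0$, the function $\Psi$ is a nonnegative quadratic form plus
$$\frac r2\sum_i\Big[e^{u_i^*}(e^{y_i}-1-y_i)+e^{-u_i^*}(e^{-y_i}-1+y_i)\Big].$$
Each bracket is at least $2\sqrt{(e^{y_i}-1-y_i)(e^{-y_i}-1+y_i)}$, which grows exponentially in $|y_i|$. So $\Psi(y)\ge a|y|^2-CN$, and therefore $2E(u^*+y)\ge\Psi(y)-CN$.

Also, $\Psi$ is convex with $\Psi(0)=0$, so $\Psi(Dy)\le D\Psi(y)$. Consequently
$$\int e^{-E/D}\ge\int e^{-\Psi/D}\ge D^N\int e^{-\Psi}\ge D^Ne^{-CN}\int e^{-2E}.$$
By (18) and $1/D-2\ge1/(2D)$,
$$\int_{\bar x\le\phi}e^{-E/D}\le e^{-N\delta^2/(8sD)}\int e^{-2E}.$$
Divide the second bound by the first and use (17). ∎

## 4 Conclusion

For a noiseless society that starts in the deeper, delusional well, the small-budget problem of [1] has an exact answer over all undirected networks: the optimal time is asymptotic to $K/\beta$. In the bistable regime this improves the mean-field optimum by the factor $(1+b_c/b)/\theta$. Approaching the limit requires leaving a fraction $1-\theta$ of society deluded at the tipping time. With equally deep wells the optimal order falls to $\beta^{-2/3}$, and with a deeper truthful well to $\ln(1/\beta)$.

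The lower bounds apply to every network, but our constructions use large degrees, and we do not determine the optimum under a degree bound. We have not shown that the error term in Theorem 1(a) is sharp. The best constant for unanimous rescue also remains open; Theorems 1 and 3 place it in $[K,b)$.
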